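# Uniform Last-Iterate Guarantees for Every Patient: A Curse of Dimensionality in Linear Bandits with Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

The uniform last-iterate (ULI) guarantee of Liu et al. (2024) bounds the suboptimality of all rounds by one decreasing envelope. The rate $\widetilde O(t^{-1/2})$ is attainable for fixed arm sets and, after averaging over the initial state, for tabular MDPs. We ask what can be promised to the individual who arrives in round $t$. For affine mean rewards and covariates uniform on a $d$-dimensional cube, the optimal envelope has order $(\log\log t/t)^{1/(d+2)}$. This is the exponent of Lipschitz regression, although the lower bound uses only two arms and one unknown scalar. On a ball, the optimal exponent also depends on the number of arms. We then show that lotteries and blends of arms remove the curse of dimensionality at a cost to the population, and we determine the entire frontier between the individual and population exponents. Finally, for every distribution over arm sets of bounded size, we characterize up to logarithmic factors the envelopes that can be guaranteed at all contexts.

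## 1 Introduction

Regret and uniform-PAC bounds (Dann et al., 2017) limit how often a learner acts badly, but not when it does so. Liu et al. (2024) introduced ULI to control the timing: with high probability, the gap of round $t$ is at most $F(t)$ for all $t$. Their motivating example is a clinical trial, where a late patient should benefit from the data of earlier ones. They attain $F(t)=\widetilde O(t^{-1/2})$ in every model they study.

Their paper measures the gap in two ways. In bandits it charges the arm actually played. In MDPs it charges a policy, averaged over the initial state. When patients have covariates, the first convention protects each patient, while the second protects only the average patient. This leads to two questions.

1. *What is the optimal ULI rate for the patient who actually arrives?*
2. *Does protecting that patient slow down learning for the population?*

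We answer both for $K$ arms whose means are affine in a $d$-dimensional covariate.

- **The optimal individual rate is nonparametric.** It is $(\log\log t/t)^{1/(\gamma+2)}$ up to constants. Here $\gamma=d$ when the covariates fill a polytope, and $\gamma=(d+\min\{K-1,d\})/2$ when they fill a ball. The same algorithm has population gap $O(\sqrt{\log\log t/t})$.

- **ULI is statistically harder than uniform-PAC.** Liu et al. separate the two metrics for particular algorithms. Our lower bound holds for all algorithms, in a model whose uniform-PAC complexity is $\widetilde O(\epsilon^{-2})$.

- **Lotteries and blends trade the population against the individual.** For $\gamma>2$, the best individual exponent becomes $1/3$ if a patient is charged the expected gap of a lottery, and $1/4$ if arms can be physically blended. We find all achievable pairs of individual and population exponents.

- **One criterion covers every context distribution.** For linear bandits with i.i.d. arm sets of bounded size, an explicit matrix condition determines which envelopes can be guaranteed at all contexts.

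**Related work.** The closest results are those of Liu et al. (2024) and the uniform-PAC bound of He et al. (2021), recalled in Section 2.2. Hanna et al. (2023) reduce stochastic contexts to a fixed arm set for the purpose of regret. Our lower bound rules out a rate-preserving reduction for individual ULI. Fiegel et al. (2026) prove a last-iterate lower bound in zero-sum games, where the difficulty comes from the other player.

Our model is the linear response bandit of Goldenshluger and Zeevi (2013) and Bastani and Bayati (2020). We drop their assumption that each relevant arm is optimal on a set of substantial probability. Dimension-dependent exponents are familiar for nonparametric rewards (Perchet and Rigollet, 2013; Hu et al., 2022), whereas our rewards are parametric. Joseph et al. (2016) and Zhang and Wang (2026) impose fairness in every round, the latter over the entire context support. Their constraint orders arms by merit and does not prescribe a rate for the gap. Raghavan et al. (2018) study how exploration distributes cumulative regret among groups. To our knowledge, the rates and the frontier below are new.

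## 2 Preliminaries

### 2.1 Framework

**Bandits with covariates.** Let $\mathcal X$ be a known convex body in the unit ball of $\mathbb R^d$. Covariates $X_t$ are i.i.d. from a law $P$ on $\mathcal X$ whose density lies between two known positive constants. Arm $a\in[K]$, where $K\ge2$, has mean and gap
$$\mu_a(x)=\beta_a+\langle w_a,x\rangle,\qquad \Delta_a(x)=\max_{a'}\mu_{a'}(x)-\mu_a(x),$$
with $|\beta_a|\le1$ and $\|w_a\|\le1$. These parameters form a vector $\theta\in\Theta\subset\mathbb R^D$, where $D=K(d+1)$. Thus $\mu_a(x)=\langle\theta,\phi_a(x)\rangle$ for $\phi_a(x)=e_a\otimes(1,x)$.

**Protocols.** After seeing $X_t$, the learner chooses a probability vector $p_t$ over the arms, possibly at random. It observes a feature $\Phi_t$ and the reward $\langle\theta,\Phi_t\rangle+\eta_t$, where the $\eta_t$ are independent standard Gaussians. We index three protocols by a number $q$.

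- *Pure arms* ($q=\infty$): $p_t$ must be a vertex $e_{A_t}$, and $\Phi_t=\phi_{A_t}(X_t)$.
- *Lotteries* ($q=1$): an arm $A_t\sim p_t$ is drawn, and $\Phi_t=\phi_{A_t}(X_t)$.
- *Blends* ($q=2$): $\Phi_t=\sum_a p_{t,a}\phi_a(X_t)$.

In each case, weight $p$ on an arm yields $p^q$ units of information about it, with $1^\infty=1$ and $0^\infty=0$.

**Suboptimality notations.** Let $\mathcal H_{t-1}$ be the history before round $t$. The *individual gap* and the *population gap* are
$$\Delta_t=\sum_a p_{t,a}\Delta_a(X_t),\qquad \bar\Delta_t=\mathbb E[\Delta_t\mid\mathcal H_{t-1}].$$
With pure arms, $\Delta_t$ follows the bandit convention of Liu et al. The quantity $\bar\Delta_t$ follows their MDP convention with horizon one.

We write $\iota(t)=1+\log\log(et)+\log(1/\delta)$ and $\|v\|_V^2=v^\top Vv$. Constants $c,C$ may depend on $d$, $K$, $\mathcal X$ and the density bounds. The notation $\widetilde O$ also hides powers of $\log(t/\delta)$.

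### 2.2 Limitations of Existing Guarantees

Large individual gaps can be made rare.

**Theorem 2.1 (He et al., 2021).** *Consider a linear bandit with $\|\theta\|\le1$, $1$-subgaussian noise, and any fixed sequence of arm sets in the unit ball of $\mathbb R^D$. Some algorithm ensures, with probability $1-\delta$ and for all $\epsilon\in(0,1)$, that $O(D^2\epsilon^{-2}\log^3(D/(\delta\epsilon)))$ rounds have gap above $\epsilon$.*

After rescaling and conditioning on the covariates, this applies to pure arms. It allows the bad rounds to come arbitrarily late. A ULI bound on $\bar\Delta_t$ has a different weakness, since it allows a small subgroup to receive a very bad arm.

### 2.3 Individual Uniform Last-Iterate Guarantee

**Definition 2.2.** Let $F$ and $G$ be positive and non-increasing. An algorithm has *individual envelope* $F$ and *population envelope* $G$ at level $\delta$ if, for every $\theta\in\Theta$,
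$$\mathbb P\big(\forall t:\ \Delta_t\le F(t)\text{ and }\bar\Delta_t\le G(t)\big)\ge1-\delta .$$
If $G$ is not mentioned, then $G=\infty$.

The optimal envelope depends on how small the set of patients for whom an arm is nearly optimal can be. For $x\in\mathcal X$ and vectors $u=(u_1,\dots,u_{K-1})$ of norm at most one, let
$$\mathrm{Cell}(x,u,s)=\{z\in\mathcal X:\ \langle u_i,z-x\rangle\le s\text{ for all }i\}.$$

**Definition 2.3.** The pair $(\mathcal X,K)$ has *corner exponent* $\gamma$ if both of the following hold.

- **(L)** $\operatorname{vol}\mathrm{Cell}(x,u,s)\ge cs^\gamma$ for all $x$, $u$ and $s\in(0,1]$.
- **(U)** For some fixed $x_0$ and $u$, $\operatorname{vol}\mathrm{Cell}(x_0,u,s)\le Cs^\gamma$ for all $s>0$.

**Proposition 2.4.** *Let $k=\min\{K-1,d\}$. Every convex body satisfies (L) with $\gamma=d$ and (U) with $\gamma=(d+k)/2$. Polytopes have corner exponent $d$, and the unit ball has corner exponent $(d+k)/2$.*

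The proof is in Appendix A.

## 3 Achieving Optimal Individual ULI with Pure Arms

### 3.1 Main Algorithm and Main Results

**High-level idea.** The algorithm tests each arm on the patients for whom its gap is certified to be small. These patients form a convex set, so an affine function that is small on average over the set is small throughout it. Condition (L) ensures that enough such patients arrive.

We state the algorithm with a parameter $\alpha$ for use in Section 4. Pure arms correspond to $\alpha=1$.

> **Algorithm 1: Elimination over regions**
>
> **Input:** $\delta$, $\gamma$, $\alpha\in[0,1]$, and a large constant $C_0$. **Initialize:** $\Theta_1=\Theta$.
>
> **For** $m=1,2,\dots$:
>
> 1. Set $\epsilon_m=2^{6-m}$, $\ \omega_m=2^{-(1-\alpha)(m-1)}$, $\ g_m=\epsilon_m/\omega_m$, $\ \ell_m=D+\log(4m^2/\delta)$, and $n_m=\lceil C_0\ell_m/(\epsilon_m^2g_m^\gamma\omega_m^q)\rceil$.
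>
> 2. Let $\mathcal P_m(x)$ contain the arms that are optimal at $x$ for some $\theta'\in\Theta_m$. Let $S_{m,a}$ contain the points $x\in\mathcal X$ at which arm $a$ has gap at most $g_m$ for every $\theta'\in\Theta_m$. Set $\rho_{m,a}=\frac12\min\{1,g_m^\gamma/\operatorname{vol}S_{m,a}\}$.
>
> 3. In each of $n_m$ rounds, draw $B$ uniformly from $\mathcal P_m(X_t)$ and, independently, $a$ uniformly from $[K]$. If $X_t\in S_{m,a}$, then with probability $\rho_{m,a}$ play $(1-\omega_m)e_B+\omega_me_a$. In all other cases play $e_B$.
>
> 4. From this phase alone, compute a least-squares estimate $\widehat\theta_m$ and $\widehat V_m=\sum_t\Phi_t\Phi_t^\top$. Set
> $$\Theta_{m+1}=\{\theta'\in\Theta_m:\ \|\theta'-\widehat\theta_m\|_{\widehat V_m}^2\le4\ell_m\},\tag{1}$$
> keeping $\Theta_m$ if this set is empty.

Sampling uniformly among plausible arms follows Foster et al. (2018). Retaining the confidence bounds of all earlier levels is also central in He et al. (2021).

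**Theorem 3.1.** *Under (L), Algorithm 1 with $\alpha=1$ plays pure arms and, for any $\delta\in(0,1)$, has envelopes*
$$F(t)=C\big(\iota(t)/t\big)^{1/(\gamma+2)},\qquad G(t)=C\sqrt{\iota(t)/t}.$$

The proof is in Appendix B.

### 3.2 Lower Bound for All Algorithms

**Theorem 3.2.** *Suppose $(\mathcal X,K)$ has corner exponent $\gamma$. There is $c_0>0$ such that every individual envelope of a pure-arm algorithm at level $\delta\le1/8$ satisfies*
$$\limsup_{t\to\infty}F(t)\Big(\frac{t}{\log\log t}\Big)^{1/(\gamma+2)}\ge c_0 .$$
*This holds even if the intercept of one arm is the only unknown parameter.*

The proof is in Appendix C. It uses a treatment that may be best only for patients near a corner of $\mathcal X$. The treatment could be evaluated on anyone, but in round $t$ the envelope permits it only for a fraction of order $F(t)^\gamma$ of the patients. Treating those patients correctly requires about $F(t)^{-2}$ observations. Hence $tF(t)^{\gamma+2}$ cannot tend to zero.

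**Remark 3.3.** On a polytope the optimal exponent is $1/(d+2)$, which is also the exponent for estimating an arbitrary Lipschitz function (Stone, 1982). On the ball it is $2/(d+k+4)$, so each additional arm lowers it until $K=d+1$. By Theorem 2.1, the uniform-PAC exponent depends on neither $d$ nor $K$.

## 4 Achieving Optimal Individual ULI with Lotteries and Blends

A lottery or blend can put weight $\epsilon/g$ on an arm with gap $g$ at an individual cost of $\epsilon$. Increasing $g$ admits more patients to the experiment, but yields less information per unit of population cost. The parameter $\alpha$ controls this choice.

**Theorem 4.1.** *Let $q\in\{1,2\}$ and $\kappa_\alpha=1/(2+\alpha\gamma+(1-\alpha)q)$. Under (L), for any $\delta\in(0,1)$, Algorithm 1 has envelopes*
$$F(t)=C\big(\iota(t)/t\big)^{\kappa_\alpha},\qquad G(t)=C\big(\iota(t)/t\big)^{\min\{1/2,\ (1+\alpha\gamma)\kappa_\alpha\}}.$$

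Call a pair $\kappa,\lambda>0$ *achievable* if, for every $\delta$, some algorithm has envelopes $F=\widetilde O(t^{-\kappa})$ and $G=\widetilde O(t^{-\lambda})$. Algorithm 1 attains every achievable pair.

**Theorem 4.2.** *Suppose $(\mathcal X,K)$ has corner exponent $\gamma$. Fix any of the three protocols and let $r=\min\{q,\gamma\}$. Then $(\kappa,\lambda)$ is achievable if and only if*
$$\lambda\le\tfrac12\qquad\text{and}\qquad(2+r)\kappa+\Big(1-\frac r\gamma\Big)(\lambda-\kappa)_+\le1.\tag{2}$$
*Sufficiency uses only (L). Necessity uses only (U) and holds already at level $\delta=1/8$.*

The proofs are in Appendices B and C. For $\gamma>2$, the endpoints of the frontier are as follows.

| Protocol | Best $\kappa$ | Best $\lambda$ at that $\kappa$ | Best $\kappa$ when $\lambda=1/2$ |
|---|---|---|---|
| Pure arms | $1/(\gamma+2)$ | $1/2$ | $1/(\gamma+2)$ |
| Blends | $1/4$ | $1/4$ | $(\gamma+2)/(6\gamma+4)$ |
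| Lotteries | $1/3$ | $1/3$ | $(\gamma+1)/(4\gamma+2)$ |

With lotteries or blends, the best individual rate therefore forces the population down to that same rate.

Proposition 2.4 and Theorem 4.2 also show that no convex body escapes the curse with pure arms. The optimal exponent always lies between $1/(d+2)$ and $2/(d+k+4)$, with polytopes at one extreme and the ball at the other.

## 5 Achieving Near-Optimal ULI for Arbitrary Context Distributions

Now let the context be an arm set $\mathcal A_t$ of at most $K$ vectors in the unit ball of $\mathbb R^D$, drawn i.i.d. from an arbitrary law. Assume $\|\theta\|\le1$ and standard Gaussian noise. For $a\in\mathcal A$, write $\Delta_\theta(a)=\max_{a'\in\mathcal A}\langle\theta,a'-a\rangle$.

By tossing its coins in advance, the learner fixes a rule $\pi_t(\mathcal A)\in\mathcal A$ before seeing $\mathcal A_t$. An envelope $F$ holds *at all contexts* if, for every $\theta$, with probability at least $1-\delta$,
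$$\operatorname*{ess\,sup}_{\mathcal A}\Delta_\theta(\pi_t(\mathcal A))\le F(t)\quad\text{for all }t.$$
This implies the individual guarantee. The proof of Theorem 3.1 establishes this stronger property, so the two notions have the same optimal rate in Section 3.

The following matrix bounds the information available to any learner that respects $F$:
$$V_T(\theta)=I+\sum_{t<T}\Sigma_\theta(F(t)),\qquad \Sigma_\theta(s)=\mathbb E\sum_{a\in\mathcal A}aa^\top\,\mathbb I\{\Delta_\theta(a)\le s\}.$$

**Condition 5.1.** For every $\|\theta\|\le1/2$ and $T\ge1$, almost surely, every $a\in\mathcal A$ and every optimal $a^\star\in\mathcal A$ satisfy
$$\|a-a^\star\|_{V_T(\theta)^{-1}}\le M\big(\Delta_\theta(a)+F(T)\big).$$

Constraints on $\|a-a^\star\|_{V^{-1}}$ also govern asymptotic regret (Lattimore and Szepesvári, 2017; Hao et al., 2020). Here the envelope determines the matrix, and no allocation has to be optimized.

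**Theorem 5.2.** *Let $F$ be positive and non-increasing.*

- *If some algorithm has envelope $F$ at all contexts at level $\delta\le1/8$, then Condition 5.1 holds with $M=4$.*
- *If Condition 5.1 holds with $M\ge1$, then for every $\delta$ an algorithm that does not know the context distribution guarantees the bound $24M\,F(\lceil t/L(t)\rceil)$ at all contexts. Here $L(t)=O\big(K(D+\iota(t))\log^2(2t)\big)$, with an absolute constant.*

The proof is in Appendix D. For polynomial envelopes, the two directions match up to logarithmic factors.

## 6 Conclusions and Future Work

Once patients have covariates, the cost of ULI depends on whom it protects. The population can be served at the parametric rate. The individual rate is set by the smallest subgroup that an arm can serve and by whether arms can be mixed. Three questions remain open.

- We have not optimized the constants in $d$ and $K$, or the running time.
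- Theorem 5.2 protects all contexts. For irregular distributions, protecting only those that actually arrive may be easier.
- In multi-stage treatment, a patient may pass through several rare subgroups. It would be useful to know how the exponent depends on the horizon.

# Appendix

## A Proof of Proposition 2.4

**(L) for every body.** The diameter of $\mathcal X$ is at most $2$. For $s\le1$, the cell therefore contains $x+\frac s2(\mathcal X-x)$, whose volume is $(s/2)^d\operatorname{vol}\mathcal X$.

**(U) for every body.** Rotate so that a point of largest norm is $x_0=Re_1$. Let $v_1,\dots,v_k$ be the unit vertices of a centered regular simplex in $\operatorname{span}(e_2,\dots,e_k)$, with $v_1=0$ if $k=1$. Take $u_i=(v_i-e_1)/2$, repeating vectors if $K-1>k$. Then
$$\max_i\langle u_i,z-x_0\rangle\ge\tfrac12(R-z_1)+c\|(z_2,\dots,z_k)\|.$$
In the cell, each of the first $k$ coordinates lies in an interval of length $Cs$. The others satisfy $\sum_{j>k}z_j^2\le R^2-z_1^2\le4s$. The volume is thus at most $Cs^{k+(d-k)/2}$.

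**(U) for polytopes.** Let the vertex $x_0$ uniquely minimize $\langle u_1,\cdot\rangle$, and take all $u_i=u_1$. For small $c$, the inequality $\langle u_1,z-x_0\rangle\ge c\|z-x_0\|$ holds at the vertices, and hence on $\mathcal X$. The cell lies in a ball of radius $s/c$.

**(L) for the ball.** It remains to treat $k=K-1<d$. Let $W$ be a $k$-dimensional subspace containing all $u_i$, and decompose $z=z_W+z_\perp$. Suppose
$$\|z_W-(1-s/2)x_W\|\le s/4,\qquad\|z_\perp\|\le\sqrt s/2 .$$
Then $\|z\|^2\le(1-s/4)^2+s/4\le1$ and $\|z_W-x_W\|\le s$, so $z$ is in the cell. These points have volume $cs^{k+(d-k)/2}$. ∎

## B Proofs of Theorems 3.1 and 4.1

Mixing a small exploratory weight into a trusted action is the idea behind $\epsilon$-greedy methods (e.g., Langford and Zhang, 2007) and safe linear bandits (Khezeli and Bitar, 2020). The analysis below localizes it to the regions $S_{m,a}$.

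### B.1 Construction of the Good Event

**Lemma B.1.** *Suppose that, given the earlier phases, the $n_m$ features of phase $m$ are i.i.d., independent of the noise, and have second moment matrix $\Sigma_m$. Suppose they have norm at most $\varrho$, and put $\Lambda=\varrho\operatorname{diam}\Theta_1$. Under update (1), with probability at least $1-\delta$, for all $m$ we have $\theta\in\Theta_{m+1}$ and*
$$\|v\|^2_{\Sigma_m}\le\xi_m:=(32+16\Lambda^2)\,\ell_m/n_m\qquad\text{for all }v\in\Theta_{m+1}-\theta .$$

*Proof.* Fix a phase and drop its index. Given the features, $Z=\|\widehat\theta-\theta\|^2_{\widehat V}$ is chi-squared with at most $D$ degrees of freedom. Since $\mathbb Ee^{Z/4}\le2^{D/2}$, we have $\mathbb P(Z>4\ell)\le\delta/(4m^2)$. When $Z\le4\ell$, the update retains $\theta$, and all remaining $v$ satisfy $\|v\|^2_{\widehat V}\le16\ell$.

If $n<16\ell$, the claim follows from $\|v\|_\Sigma^2\le\Lambda^2$. Otherwise we use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). For independent $D\times D$ matrices $0\preceq Y_i\preceq RI$ with $\sum_i\mathbb EY_i=I$, it gives
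$$\mathbb P\Big(\lambda_{\min}\big(\textstyle\sum_iY_i\big)\le\tfrac12\Big)\le De^{-1/(8R)}.$$
Take $\nu=16\varrho^2\ell$, $Q=n\Sigma+\nu I$ and $Y_i=Q^{-1/2}(\Phi_i\Phi_i^\top+\nu I/n)Q^{-1/2}$. We may use $R=\varrho^2/\nu+1/n\le1/(8\ell)$. Except with probability $\delta/(4m^2)$, it follows that $n\Sigma\preceq2\widehat V+\nu I$. This gives the stated bound, and a union bound over $m$ finishes the proof. ∎

We work on this event from now on. Write $v_a(x)=\langle v,\phi_a(x)\rangle$, an affine function of $x$. In the rest of this appendix, expectations are over one fresh round of the indicated phase.

### B.2 Supporting Lemmas

**Lemma B.2.** *For all $v\in\Theta_{m+1}-\theta$ and all arms $a$,*
$$\mathbb E\sum_{a'\in\mathcal P_m(X)}v_{a'}(X)^2\le2K\xi_m,\qquad \rho_{m,a}\,\omega_m^q\,\mathbb E\big[v_a(X)^2\,\mathbb I\{X\in S_{m,a}\}\big]\le4K\xi_m .$$

*Proof.* Given $X$ and $B$, the algorithm plays $e_B$ with probability at least $1/2$. Hence $\mathbb Ev_B(X)^2\le2\xi_m$, which gives the first bound.

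At a point of $S_{m,a}$, the mixture involving $a$ is selected with probability $\rho_{m,a}/K$. With pure arms or lotteries, it produces the feature $\phi_a(X)$ with probability at least $\omega_m=\omega_m^q$. This gives the second bound in those protocols. For blends, use
$$\omega_m^2v_a^2\le2\big((1-\omega_m)v_B+\omega_mv_a\big)^2+2v_B^2 .$$
After multiplying by $\rho_{m,a}\mathbb I\{X\in S_{m,a}\}$ and taking expectations, the right side is at most $2K\xi_m+2\xi_m$. ∎

**Lemma B.3.** *If $C_0$ is large enough, then for all $m$, $v\in\Theta_m-\theta$, $a\in[K]$ and $x\in\mathcal X$,*
$$|v_a(x)|\le\max\{\Delta_a(x)/4,\ \epsilon_m/8\}.\tag{3}$$

*Proof.* For $m=1$, we have $|v_a(x)|\le4=\epsilon_1/8$. Assume (3) in phase $m$. If $\Delta_a(x)\ge\epsilon_m/2$, the bound carries over to phase $m+1$ because $\Theta_{m+1}\subseteq\Theta_m$. So fix $a$ and $x$ with $\Delta_a(x)<\epsilon_m/2$, and write $S=S_{m,a}$.

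*Step 1: $S$ contains a cell around $x$.* By (3), the gap of $a$ at $z$ under any parameter in $\Theta_m$ is at most
$$\Delta_a(z)+\epsilon_m/8+\max\{\Delta_a(z)/4,\ \epsilon_m/8\}.$$
Since $\epsilon_m\le g_m$, this is at most $g_m$ whenever $\Delta_a(z)\le0.7g_m$.

Take $u=((w_{a'}-w_a)/2)_{a'\ne a}$. Every $z\in\mathrm{Cell}(x,u,g_m/10)$ satisfies $\Delta_a(z)\le\Delta_a(x)+g_m/5\le0.7g_m$. Thus $x\in S$. Since $g_m\le32$, (L) gives $\operatorname{vol}S\ge cg_m^\gamma$, and so $\rho_{m,a}\operatorname{vol}S\ge cg_m^\gamma$.

*Step 2: from mean square to maximum.* The set $S$ is compact and convex, being an intersection of $\mathcal X$ with closed halfspaces. Let $v\in\Theta_{m+1}-\theta$, and let $y$ maximize $|v_a|$ on $S$. On the subset $\frac34y+\frac14S$ we have $|v_a|\ge|v_a(y)|/2$. Therefore
$$\int_Sv_a^2\ge4^{-d-1}\,v_a(x)^2\operatorname{vol}S .$$

Combining the two steps with Lemma B.2 and the lower bound on the density,
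$$v_a(x)^2\le\frac{C\ell_m}{n_mg_m^\gamma\omega_m^q}\le\frac{C\epsilon_m^2}{C_0}\le(\epsilon_{m+1}/8)^2 .\qquad∎$$

### B.3 Completing the Proofs

**Individual gap.** Suppose $a\in\mathcal P_m(x)$ is optimal under $\theta+v$, and let $a^\star$ be optimal under $\theta$. Then
$$\Delta_a(x)\le|v_a(x)|+|v_{a^\star}(x)|.\tag{4}$$
With (3), this gives $\Delta_a(x)\le\epsilon_m/4$. The exploratory arm adds at most $\omega_mg_m=\epsilon_m$. Hence $\Delta_t\le2\epsilon_m$ throughout phase $m$, for every covariate and every outcome of the coins.

**Population gap.** Let $m\ge2$ and $Q=\mathbb E\sum_{a\in\mathcal P_{m-1}(X)}\phi_a(X)\phi_a(X)^\top$. The features in this sum lie in the range of $Q$ almost surely. For these features, Lemma B.2 and Cauchy–Schwarz give
$$\max_{v\in\Theta_m-\theta}v_a(X)^2\le2K\xi_{m-1}\,\phi_a(X)^\top Q^\dagger\phi_a(X).$$
Both arms in (4) belong to $\mathcal P_m(x)\subseteq\mathcal P_{m-1}(x)$. Therefore
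$$\mathbb E\Delta_B(X)^2\le8K\xi_{m-1}\operatorname{tr}(Q^\dagger Q)\le8KD\xi_{m-1}.$$
Exploration adds at most $\epsilon_m\max_a\rho_{m,a}P(S_{m,a})\le C\epsilon_mg_m^\gamma$ to the expected gap. Thus
$$\bar\Delta_t\le C\sqrt{\xi_{m-1}}+C\epsilon_m^{1+\alpha\gamma}.$$

**From phases to rounds.** Put $\kappa_1=1/(\gamma+2)$ for pure arms. In all cases $n_m$ is within constant factors of $\ell_m2^{m/\kappa_\alpha}$, and $n_m\ge2^{m-1}$ for large $C_0$.

If round $t$ is in phase $m$, then $2^{m-1}\le t\le Cn_m$. It follows that $\ell_m\le C\iota(t)$, that $\epsilon_m\le C(\iota(t)/t)^{\kappa_\alpha}$, and that $\xi_{m-1}\le C\iota(t)/t$ for $m\ge2$. This proves both envelopes for $t\ge C\iota(t)$. The remaining rounds, which include phase 1, are covered by enlarging the constant, since all gaps are at most $4$.

For $\alpha=1$, the exponent $(1+\gamma)/(2+\gamma)$ exceeds $1/2$, which gives the population envelope in Theorem 3.1. ∎

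## C Proofs of Theorems 3.2 and 4.2

### C.1 Hard Instances and a Supporting Lemma

Take $x_0$ and $u$ from (U), and let $h(z)=\max_i\langle u_i,z-x_0\rangle$. Then $P(h\le s)\le Cs^\gamma$, so $0<h\le2$ almost surely. For $|b|\le1$, let $\mathbb P_b$ denote the instance
$$\mu_1\equiv b,\qquad\mu_{i+1}(z)=\langle u_i,z-x_0\rangle .$$
This is a one-armed bandit with a covariate, in the sense of Woodroofe (1979). The gap of arm 1 is $(h-b)_+$.

Fix an algorithm with envelopes $F$ and $G$ at level $1/8$. Let $\tau_b$ be the first $t$ such that
$$p_{t,1}(h(X_t)-b)_+>F(t)\quad\text{or}\quad\mathbb E\big[p_{t,1}(h(X_t)-b)_+\mid\mathcal H_{t-1}\big]>G(t).$$
The conditional expectation is the same function of the history in every instance. By assumption, $\mathbb P_b(\tau_b<\infty)\le1/8$.

Stop the transcript just after $p_{\tau_b\wedge n}$ is chosen. The stopped transcript determines the events $\{\tau_b\le j\}$ for $j\le n$. By the chain rule, in all three protocols, the divergence of its law under $\mathbb P_{b+\epsilon}$ from its law under $\mathbb P_b$ satisfies
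$$\mathrm{KL}_n\le\frac{\epsilon^2}2\sum_{t\le n}J_t,\qquad J_t=\mathbb E_{b+\epsilon}\big[p_{t,1}^q\,\mathbb I\{t<\tau_b\}\big].\tag{5}$$

**Lemma C.1.** *Let $c_1\in(0,1/4]$, $\epsilon=2F(T)/c_1\le1/2$ and $|b|\le1/2$. If the shell $\{b+c_1\epsilon<h\le b+\epsilon/2\}$ has probability at least $3/T$, then $\mathbb P_{b+\epsilon}(\tau_b\le2T)\ge3/4$.*

*Proof.* With probability at least $1-e^{-3}-1/8\ge3/4$, some $t\in(T,2T]$ has $X_t$ in the shell and the guarantee for instance $b+\epsilon$ holds. At that covariate, every arm other than 1 has gap at least $\epsilon/2$. Hence $1-p_{t,1}\le2F(T)/\epsilon\le1/2$. It follows that $p_{t,1}(h(X_t)-b)>c_1\epsilon/2\ge F(t)$. ∎

### C.2 Proof of Theorem 3.2

The iterated logarithm comes from sharing the error probability among scales, as in sequential testing (Farrell, 1964).

Suppose the limit superior is below $c_0$. Enlarging $F$, we may assume $F(t)=c_0(\log\log t/t)^{1/(\gamma+2)}$ for all large $t$. Take $b=0$ and $G=\infty$. With pure arms,
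$$J_t\le P(h\le F(t))\le CF(t)^\gamma,\qquad\text{so}\qquad\sum_{t\le n}J_t\le CnF(n)^\gamma$$
for large $n$. The constant does not depend on $c_0$.

By (L) and (U), we can fix $c_1$ so that $P(c_1\epsilon<h\le\epsilon/2)\ge c\epsilon^\gamma$ for all $\epsilon\le1$. Put $T_j=2^{j^2}$ and $\epsilon_j=2F(T_j)/c_1$. Since $T_j\epsilon_j^\gamma\to\infty$, Lemma C.1 applies for large $j$. If $c_0$ is small enough, then (5), with $\epsilon=\epsilon_j$, gives
$$\mathrm{KL}_{2T_j}\le Cc_0^{\gamma+2}\log j\le\tfrac14\log j,\qquad \mathrm{KL}_{2T_{j-1}}\le C\Big(\frac{T_{j-1}}{T_j}\Big)^{2/(\gamma+2)}\log j\to0 .$$

By Pinsker's inequality, $\mathbb P_{\epsilon_j}(\tau_0\le2T_{j-1})\le1/4$ for large $j$. So the event $E_j=\{2T_{j-1}<\tau_0\le2T_j\}$ has $\mathbb P_{\epsilon_j}(E_j)\ge1/2$. Data processing yields
$$\tfrac14\log j\ge\tfrac12\log\frac1{\mathbb P_0(E_j)}-\log2 .$$
Thus $\mathbb P_0(E_j)\ge1/(4\sqrt j)$ for all large $j$. This is impossible because the $E_j$ are disjoint. ∎

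### C.3 Proof of Theorem 4.2

**Sufficiency.** If $\kappa\le1/(\gamma+2)$, use Theorem 3.1, since pure arms are available in every protocol. Otherwise (2) forces $q<\gamma$ and $\kappa\le1/(q+2)$. Choose $\alpha\in[0,1]$ with $\kappa_\alpha=\kappa$. Then $1-(2+q)\kappa=\alpha(\gamma-q)\kappa$, so (2) gives $\lambda\le(1+\alpha\gamma)\kappa$. Theorem 4.1 applies.

**Necessity of $\lambda\le1/2$.** Take $\mu_1\equiv\pm\epsilon$ and all other means zero, with $\epsilon=1/(4\sqrt T)$. The two laws of $\mathcal H_{T-1}$ have divergence at most $1/8$, and hence total variation distance at most $1/4$. So some history satisfies $\bar\Delta_T\le G(T)$ for both signs. The two population gaps sum to $\epsilon$, which gives $G(T)\ge\epsilon/2$.

**Necessity of the second inequality.** Suppose an achievable pair violates it. Decrease the exponents to absorb logarithms, keeping the violation strict. We may then assume $F(t)=At^{-\kappa}$ and $G(t)=At^{-\lambda}$ with $0<\kappa<1$ and
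$$2\kappa+\sigma>1,\qquad\text{where }\sigma=r\kappa+(1-r/\gamma)(\lambda-\kappa)_+ .$$

The corner itself may be too rare to appear by time $2T$, so we move the decision boundary inward. Let $T$ be large and $\epsilon=8F(T)$, so that $\epsilon\to0$ and $T\epsilon\to\infty$. Choose $y>0$ with
$$P(h\le y/2)<\frac{15}{T\epsilon}\le P(h\le y).$$
Every cell has positive volume, so $y\to0$. Contracting $\{h\le2y\}$ towards $x_0$ by a factor of four maps it into $\{h\le y/2\}$. Hence $P(h\le2y)\le C/(T\epsilon)$.

At most $5/\epsilon$ intervals of the form $(i\epsilon/4,(i+1)\epsilon/4]$ meet $(0,y]$. The variable $h(X)$ falls in one of them with probability at least $3/T$. For that interval, set $b=(i-1)\epsilon/4\in[-\epsilon/4,y]$. Lemma C.1, with $c_1=1/4$, gives
$$\mathbb P_{b+\epsilon}(\tau_b\le2T)\ge\tfrac34,\qquad\mathbb P_b(\tau_b\le2T)\le\tfrac18.\tag{6}$$

It remains to bound $J_t$. Abbreviate $p=p_{t,1}$, $h=h(X_t)$, $F=F(t)$ and $G=G(t)$. If $t<\tau_b$ and $h>2y$, then $h-b\ge h/2$, so $p\le2F/h$.

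*Case 1: $q\ge\gamma$.* Here $p^q\le\mathbb I\{h\le2y\}+\min\{1,2F/h\}^\gamma$ on $\{t<\tau_b\}$. Summing over dyadic ranges of $h$ gives
$$J_t\le\frac C{T\epsilon}+CF^\gamma\log(2+1/F).$$

*Case 2: $q<\gamma$.* For any $g>0$, on $\{t<\tau_b\}$,
$$p^q\le\mathbb I\{h\le2y\}+(2F/h)^q\,\mathbb I\{h\le g\}+(2F/g)^{q-1}\,\frac{2p(h-b)_+}{g}\,\mathbb I\{h>g\}.$$
Dyadic summation gives $\mathbb E[h^{-q}\mathbb I\{h\le g\}]\le Cg^{\gamma-q}$. Moreover, $\{t<\tau_b\}$ is contained in the $\mathcal H_{t-1}$-measurable event that $\mathbb E[p(h-b)_+\mid\mathcal H_{t-1}]\le G$. So the last term contributes at most $CF^{q-1}g^{-q}G$.

If $G\le F$, take $g=(G/F)^{1/\gamma}$. Otherwise take $g=2$, for which the last term vanishes. We obtain
$$J_t\le\frac C{T\epsilon}+CF^q\min\{1,G/F\}^{1-q/\gamma}.$$

In both cases $J_t\le C/(T\epsilon)+\widetilde O(t^{-\sigma})$. By (5),
$$\mathrm{KL}_{2T}\le C\epsilon+\widetilde O\big(T^{-2\kappa+(1-\sigma)_+}\big)\to0 .$$
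This contradicts (6) by Pinsker's inequality. ∎

## D Proof of Theorem 5.2

### D.1 Proof of the First Bullet: Necessity

Fix $\|\theta\|\le1/2$, $T\ge1$, and $v$ with $\|v\|_{V_T(\theta)}\le1/2$. Then $\|\theta\pm v\|\le1$. Let $\tau$ be the first round whose rule violates the envelope for $\theta$, and stop the transcript when $\pi_{\tau\wedge T}$ is chosen.

For $t<\tau$, the conditional second moment of the played arm is at most $\Sigma_\theta(F(t))$. The divergence of the stopped law under $\theta$ from that under $\theta\pm v$ is therefore at most $\|v\|^2_{V_T(\theta)}/2\le1/8$. The total variation distance is at most $1/4$.

Let $E_\pm$ be the event that $\tau\ge T$ and $\pi_T$ violates the envelope for $\theta\pm v$. Then $\mathbb P_\theta(E_\pm)\le3/8$, while $\mathbb P_\theta(\tau<T)\le1/8$. These three probabilities sum to less than one. Hence some rule is $F(T)$-optimal for both $\theta+v$ and $\theta-v$ at almost every context.

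Let $a'$ be the arm chosen by this rule. Adding
$$\langle\theta+v,a-a'\rangle\le F(T)\qquad\text{and}\qquad\langle\theta-v,a^\star-a'\rangle\le F(T)$$
gives
$$\langle v,a-a^\star\rangle\le2F(T)+\langle\theta,2a'-a-a^\star\rangle\le2F(T)+\Delta_\theta(a).$$
Take the supremum over a countable dense set of admissible $v$. The left side becomes $\frac12\|a-a^\star\|_{V_T(\theta)^{-1}}$, which proves Condition 5.1 with $M=4$. ∎

### D.2 Proof of the Second Bullet: Sufficiency

Let $\Theta_1$ be the unit ball, and set
$$R=12M,\qquad f_m=RF(2^{m-1}),\qquad n_m=\lceil96K\ell_mm^22^{m-1}\rceil .$$
In each of the $n_m$ rounds of phase $m$, play uniformly among the arms whose gap is at most $2f_m$ under every $\theta'\in\Theta_m$. If there is no such arm, play the first arm. Update by (1).

Work on the event of Lemma B.1, where now $\xi_m=96\ell_m/n_m$. We apply Condition 5.1 at $\theta/R$, using the matrices
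$$W_m:=V_{2^{m-1}}(\theta/R)=I+\sum_{t<2^{m-1}}\Sigma_\theta(RF(t)).$$

We show by induction on $m$ that, at almost every context, every arm with $\Delta_\theta(a)\le f_m$ is eligible in phase $m$. This property implies $\Sigma_\theta(f_m)\preceq K\Sigma_m$. Assume it for all phases $j<m$. Since the confidence sets are nested, each $v\in\Theta_m-\theta$ satisfies
$$\|v\|_{W_m}^2\le4+\sum_{j<m}2^{j-1}K\xi_j\le4+\sum_jj^{-2}\le9 .$$
Condition 5.1 now gives, for every arm $a$,
$$|\langle v,a-a^\star\rangle|\le3M\big(\Delta_\theta(a)/R+F(2^{m-1})\big)=\tfrac14\big(\Delta_\theta(a)+f_m\big).$$
Consequently, for all arms $a$ and $a'$,
$$\langle\theta+v,a'-a\rangle\le\tfrac54\Delta_\theta(a)-\tfrac34\Delta_\theta(a')+\tfrac12f_m .$$
This is at most $2f_m$ when $\Delta_\theta(a)\le f_m$, which completes the induction.

In particular, the eligible set is almost surely nonempty. Since $\theta\in\Theta_m$, each eligible arm has true gap at most $2f_m=24MF(2^{m-1})$.

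Finally, a round $t$ in phase $m$ satisfies $2^{m-1}\le t\le384K\ell_mm^22^{m-1}$. Hence $2^{m-1}\ge\lceil t/L(t)\rceil$ with $L(t)$ as stated, and the monotonicity of $F$ completes the proof. ∎
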